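\documentclass[10pt]{amsart}
\usepackage{amsmath, amssymb, amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\Yhat}{\widehat{Y}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Dir}{Dir}

\title{Approximation by Simplicial Mixture Models without Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  We give a short proof of Griffin's theorem that simplicial mixture models with $n+1$ vertices approximate every bounded distribution on~$\R^n$, including the convergence of the explicit approximating sequence.
  The kernel defining that sequence is a sum of squares.  We bound it by the square of the sum, and the multinomial theorem then shows that it is exponentially small away from the diagonal.
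  No means, covariances or limit theorems are needed.
\end{abstract}

\maketitle

\section{Introduction}
Before fitting a family of distributions to data it is natural to ask which distributions the family can represent.  For simplicial mixture models, which are weighted collections of simplices on a shared set of vertices, Griffin~\cite[Theorem~4.2]{griffin} showed that $n+1$ vertices are enough to approximate any bounded distribution on~$\R^n$.  The approximation is explicit.  A point $y$ of the probability simplex is replaced by the outcome of $l$ multinomial trials, and this outcome is replaced by a point $z$ drawn from a Dirichlet distribution.

The problem is to show that $z$ is usually close to $y$ when $l$ is large.  The established method is to measure the error made in each of the two stages.  In~\cite{griffin} this means calculating the mean of~$z$, splitting its covariance matrix in two and estimating both parts.  In approximation theory the same kernel defines the Bernstein--Durrmeyer operators~\cite{durrmeyer,derriennic}, and the standard proof of their convergence also starts from first and second moments.

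The proof given here does not analyse either stage.  The multinomial probability and the Dirichlet density are, up to a constant, the same monomial evaluated at $y$ and at~$z$, so their product is the square of that monomial evaluated at the geometric mean of the two points.  All of the moment calculations can then be replaced by the inequality $\sum c_i^2\leq(\sum c_i)^2$ for non-negative numbers.

In Section~\ref{section_smm} we recall the models, and in Section~\ref{section_example} we illustrate the idea on a single edge.  Section~\ref{section_theorem} contains the theorem and its complete proof.  We compare it with earlier arguments and credit the ideas behind it in Section~\ref{section_discussion}, and conclude in Section~\ref{section_final}.  Appendix~\ref{section_rate}, which the proof does not use, shows that the estimate has the correct exponential rate.

\section{Simplicial Mixture Models}
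\label{section_smm}
The definitions in this section are those of~\cite{griffin}, with the vertices labelled $0,\ldots,m$ for some $m\geq1$.  Let $\Delta^m\subset\R^{m+1}$ be the set of non-negative vectors whose coordinates sum to~$1$.

A \emph{combinatorial $k$-simplex} is a sequence $S=(i_0\leq\cdots\leq i_k)$ of vertices, in which repetition is allowed.  It determines the random vector
\[
  U_S=u_0e_{i_0}+\cdots+u_ke_{i_k}\in\Delta^m,
\]
where $u$ is uniform on $\Delta^k$ and $e_0,\ldots,e_m$ is the standard basis of~$\R^{m+1}$.

\begin{definition}
Given a probability distribution $\bp$ on the combinatorial $k$-simplices and an $n\times(m+1)$ matrix~$V$, draw a simplex $S$ from $\bp$ and then draw~$VU_S$.  The resulting random vector in $\R^n$ is a \emph{simplicial mixture model} with $m+1$ vertices, whose positions are the columns of~$V$.
\end{definition}

Approximation is in the sense of weak convergence, that is, convergence of the expected value of every bounded continuous function.

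\section{An example}
\label{section_example}
Place two vertices at the ends of the interval $[0,1]$, and suppose that we want to approximate a point mass at~$\frac12$.  As we recall in Lemma~\ref{lem_density}, the simplex with $l-i+1$ copies of the left vertex and $i+1$ copies of the right vertex has density $(l+1)\binom li t^i(1-t)^{l-i}$.  Giving it the weight $2^{-l}\binom li$ produces a mixture with density
\[
  \frac{l+1}{2^l}\sum_{i=0}^l\binom li^2t^i(1-t)^{l-i}.
\]
The binomial theorem does not apply to this sum because the coefficients are squared.  It does apply to the square roots of the terms, and so the density is at most
\[
  \frac{l+1}{2^l}\bigl(\sqrt t+\sqrt{1-t}\,\bigr)^{2l}
  =(l+1)\Bigl(\tfrac12+\sqrt{t(1-t)}\Bigr)^l.
\]
This tends to zero uniformly outside any neighbourhood of $t=\frac12$, which is what we wanted.  The same step works for every distribution and in every dimension.

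\section{The approximation theorem}
\label{section_theorem}
We first write down the densities of the vectors~$U_S$, then describe Griffin's approximating sequence, and finally prove that it converges.

Fix $l\geq1$.  Throughout, $\alpha=(\alpha_0,\ldots,\alpha_m)$ ranges over the vectors of non-negative integers with sum~$l$.  For $z\in[0,\infty)^{m+1}$ put
\[
  b_\alpha(z)=l!\prod_{j=0}^m\frac{z_j^{\alpha_j}}{\alpha_j!}
  \qquad\text{and}\qquad
  N_l=\binom{l+m}{m},
\]
with $0^0=1$.  The multinomial theorem reads
\begin{equation}\label{eq_multinomial}
  \sum_\alpha b_\alpha(z)=(z_0+\cdots+z_m)^l.
\end{equation}
In the coordinates $z_1,\ldots,z_m$ on $\Delta^m$, the uniform probability measure $\lambda$ has Lebesgue density~$m!$, and the Dirichlet distribution $\Dir(\alpha+1)$ is defined by the Lebesgue density $(l+m)!\prod_{j=0}^m z_j^{\alpha_j}/\alpha_j!$.  So $\Dir(\alpha+1)$ has density $N_lb_\alpha$ with respect to~$\lambda$.

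The following classical fact, also used in~\cite{griffin}, translates between Dirichlet distributions and simplices.  We include a proof for completeness.

\begin{lemma}\label{lem_density}
If $S$ is the $(l+m)$-simplex containing $\alpha_j+1$ copies of each vertex~$j$, then $U_S$ has distribution $\Dir(\alpha+1)$.
\end{lemma}
\begin{proof}
Label the coordinates of a uniform point of $\Delta^{l+m}$ as $u_{j,r}$ with $0\leq j\leq m$ and $0\leq r\leq\alpha_j$, so that $U_S$ has coordinates $z_j=\sum_ru_{j,r}$.  The coordinates other than $u_{0,0}$ have constant joint density $(l+m)!$, and replacing $u_{j,0}$ by $z_j$ for each $j\geq1$ is a change of variables with determinant~$1$.  For fixed $z\in\Delta^m$ the remaining variables range over the product of the sets
\[
  \{u_{j,1},\ldots,u_{j,\alpha_j}\geq0:\ u_{j,1}+\cdots+u_{j,\alpha_j}\leq z_j\},\qquad j=0,\ldots,m,
\]
which have volumes $z_j^{\alpha_j}/\alpha_j!$.  Integrating them out leaves the Dirichlet density.
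\end{proof}

Now let $Y$ be a random vector in $\Delta^m$ with an arbitrary distribution~$\mu$.  The approximation $\Yhat_l$ of~\cite{griffin} is the last term of a Markov chain
\[
  Y\longrightarrow A\longrightarrow\Yhat_l.
\]
Given $Y=y$ the vector $A$ is multinomial, taking the value $\alpha$ with probability~$b_\alpha(y)$, and given $A=\alpha$ the vector $\Yhat_l$ has distribution $\Dir(\alpha+1)$.  Hence the pair $(Y,\Yhat_l)$ has density
\[
  K_l(y,z)=N_l\sum_\alpha b_\alpha(y)\,b_\alpha(z)
\]
with respect to the probability measure $\mu\times\lambda$.

\begin{theorem}[Griffin]\label{thm_approximation}
\leavevmode
\begin{enumerate}
  \item For every random vector $Y$ in $\Delta^m$, we have $\Yhat_l\to Y$ weakly as $l\to\infty$.
  \item Finite mixtures of Dirichlet distributions with positive integer parameters are weakly dense among the distributions on~$\Delta^m$.
  \item Every bounded random vector $X$ in $\R^n$ is a weak limit of simplicial mixture models on a fixed set of $n+1$ vertices.
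\end{enumerate}
\end{theorem}
\begin{proof}
For $y,z\in\Delta^m$ put $w_j=\sqrt{y_jz_j}$ and $a(y,z)=\sum_jw_j$.  Then $b_\alpha(y)b_\alpha(z)=b_\alpha(w)^2$, so by~\eqref{eq_multinomial}
\begin{equation}\label{eq_key}
  K_l(y,z)=N_l\sum_\alpha b_\alpha(w)^2
  \leq N_l\Bigl(\sum_\alpha b_\alpha(w)\Bigr)^2
  =N_l\,a(y,z)^{2l}.
\end{equation}
Since $w_j\leq\frac12(y_j+z_j)$, with equality only when $y_j=z_j$, we have $a(y,z)<1$ for $y\neq z$.

Let $f$ be continuous on $\Delta^m$ and let $\eps>0$.  The pairs with $|f(y)-f(z)|\geq\eps$ form a compact set that misses the diagonal, so on this set $a\leq q$ for some constant $q\in(0,1)$.  By~\eqref{eq_key} the pair $(Y,\Yhat_l)$ lies in this set with probability at most $N_lq^{2l}$, and therefore
\[
  |\E f(\Yhat_l)-\E f(Y)|\leq\eps+2\max|f|\cdot N_lq^{2l}.
\]
The last term tends to~$0$ because $N_l$ is a polynomial in~$l$.  As $\eps$ is arbitrary, this proves~(1).

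Part (2) follows because $\Yhat_l$ is the mixture of the distributions $\Dir(\alpha+1)$ with weights $\E b_\alpha(Y)$.

For (3), take $m=n$ and let the columns of $V$ be the vertices of a geometric $n$-simplex containing the support of~$X$.  The barycentric coordinates of $X$ form a random vector $Y$ in $\Delta^n$ with $X=VY$.  Each $V\Yhat_l$ is a simplicial mixture model by Lemma~\ref{lem_density}, and applying (1) to the functions $z\mapsto g(Vz)$, for $g$ bounded and continuous on~$\R^n$, shows that $V\Yhat_l\to X$ weakly.
\end{proof}

Neither $q$ nor $N_l$ depends on~$\mu$, so for each $f$ the convergence is uniform over all distributions, including singular ones and those with mass on the boundary of the simplex.

\section{Discussion}
\label{section_discussion}
With the proof in hand we can say how it differs from existing arguments and what it owes to them.

The convergence in Theorem~\ref{thm_approximation} is older than simplicial mixture models.  The operator $M_lf(y)=\int K_l(y,z)f(z)\,d\lambda(z)$ was introduced on the interval by Durrmeyer~\cite{durrmeyer} and studied on the simplex by Derriennic~\cite{derriennic}.  As $\E f(\Yhat_l)=\E M_lf(Y)$, part~(1) is the dual form of the convergence of these operators.  In Bayesian statistics, the approximation of a prior by mixtures of conjugate priors, as in part~(2), goes back to Dalal and Hall~\cite{dalal} and Diaconis and Ylvisaker~\cite{diaconis}.

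The simplest earlier proofs of part~(1) that we know use moments, as does the proof in~\cite{griffin}.  They need the first two moments of the Dirichlet distribution and the first two moments of the multinomial distribution.  These are combined to give the moments of~$\Yhat_l$, after which Chebyshev's inequality or Korovkin's theorem is applied.  The single line~\eqref{eq_key} takes the place of these steps.  Our deduction of parts~(2) and~(3) from part~(1) is the same as Griffin's.

One can also avoid writing down moments by representing a Dirichlet vector as an average with exponential weights, as is done for the Bayesian bootstrap~\cite{rubin}, and quoting the law of large numbers.  That route needs an auxiliary construction and leaves the concentration estimate to the limit theorem.  Here the concentration is proved directly from the formula for the kernel, and the only sum evaluated is~\eqref{eq_multinomial}.

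The quantity $a(y,z)$ is the Bhattacharyya coefficient~\cite{bhattacharyya}, or Hellinger affinity.  The last equality in~\eqref{eq_key} is an instance of its multiplicativity over independent trials, the property exploited by Kakutani~\cite{kakutani}.  Taking square roots in order to use this property is a familiar device in proofs of posterior consistency, see Walker~\cite{walker}, and this is the closest precedent we know for our argument.  Weighing a polynomial normalising constant against the $l$th power of a function that is less than~$1$ off the diagonal is the scheme of Landau's proof of the Weierstrass theorem~\cite{landau}.

Recent studies of the kernel itself concern its limiting distribution~\cite{mowzer} and its behaviour under composition~\cite{abel}.  We are not aware of an earlier proof of convergence based on~\eqref{eq_key}, although so elementary an inequality may well have been noticed before.

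\section{Conclusions}
\label{section_final}
We have derived the whole approximation theorem from one pointwise bound on its kernel, obtained by treating the multinomial and Dirichlet stages together.

The bound and the moment calculation give different information beyond the theorem.  Moments identify the typical size $l^{-1/2}$ of the error, which our bound recovers only up to a logarithmic factor.  For an error of fixed size, second moments bound its probability by a multiple of~$1/l$, whereas~\eqref{eq_key} shows that this probability is exponentially small.

\appendix

\section{The Rate of Concentration}
\label{section_rate}
Replacing a sum of squares by the square of the sum loses at most a polynomial factor.  The sum in~\eqref{eq_key} has exactly $N_l$ terms, so the Cauchy--Schwarz inequality supplies the lower bound in
\[
  a(y,z)^{2l}\leq K_l(y,z)\leq N_l\,a(y,z)^{2l}.
\]
Hence $K_l(y,z)^{1/l}\to a(y,z)^2$ uniformly on $\Delta^m\times\Delta^m$.  The upper bound is attained when $y$ is a vertex of~$\Delta^m$, since at most one term of the sum is then non-zero.

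The appeal to compactness can also be made explicit.  Let $d(y,z)=\frac12\sum_j|y_j-z_j|$.  The classical comparison of total variation with Hellinger affinity is another application of Cauchy--Schwarz:
\[
  4d^2\leq\sum_j\bigl(\sqrt{y_j}-\sqrt{z_j}\bigr)^2\,\sum_j\bigl(\sqrt{y_j}+\sqrt{z_j}\bigr)^2=(2-2a)(2+2a).
\]
Thus $a^2\leq1-d^2$, and integrating~\eqref{eq_key} against $\mu\times\lambda$ over the set where $d\geq\eps$ gives
\[
  P\bigl(d(Y,\Yhat_l)\geq\eps\bigr)\leq\binom{l+m}{m}(1-\eps^2)^l
\]
for every distribution of~$Y$, every $l\geq1$ and every $\eps\in(0,1]$.

\end{document}
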